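\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,times,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}

\title{Online Learning at the Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that adversarial regret is controlled by the quietest frequency of the loss sequence. On any compact convex subset of the unit ball of $\R^d$, one algorithm has regret $O(\sqrt{\lambda_{\min}(\Gamma_L)}+Ld^{3/2}\log^2T)$ for all $L$ simultaneously, where $\Gamma_L$ is the Gram matrix of the first $L$ time shifts of the gradient sequence. In spectral terms, gradient descent pays for the arithmetic mean of the power spectrum and optimism with the best linear hints pays for its geometric mean. We pay for its \emph{minimum}. This is minimax optimal, and when a bound on the spectrum is known we attain the exact leading constant. For prediction with expert advice, the same method competes with the best partition of time in hindsight, with a separate frequency on each piece. One missing frequency therefore makes the regret polylogarithmic, even if it is unknown and the losses cannot be predicted. The main tool is exponential weights on \emph{pairs} of actions, which carries the negative term of Cutkosky's unconstrained optimistic bound over to constrained domains.
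\end{abstract}

\section{Online Learning and Prediction}\label{sec:intro}

In online linear optimization \cite{zinkevich,cbl}, a learner picks a point $w_t$ from a convex set $W$ in each of $T$ rounds, is then shown a gradient $g_t$, and pays $\langle g_t,w_t\rangle$. It is judged by its regret
\[
R_T=\sup_{u\in W}\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
If $W$ and the gradients lie in the unit ball, adaptive gradient descent has regret $O(\sqrt{\sum_t\|g_t\|^2})$. This bound ignores the order of the gradients. The standard way to profit from their order is \emph{optimism}: given a prediction, or hint, $h_t$ for each $g_t$, the sum can be replaced by the prediction error $\sum_t\|g_t-h_t\|^2$ \cite{hazankale,chiang,rs,steinhardt,clw}.

Cutkosky \cite{cutkosky} found that in an \emph{unconstrained} domain the prediction error can be lowered further, to
\begin{equation}\label{eq:neg}
\sum_{t=1}^T\left(\|g_t-h_t\|^2-\|h_t\|^2\right).
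\end{equation}
He noted that this expression is linear in the hints, and used it to sharpen his bound for the best fixed hint. His constrained bound does not have the negative term. Our first aim is to find the correct form of (\ref{eq:neg}) for constrained domains, including the simplex.

Our second aim is to show how much the negative term is worth. Set $g_t=0$ for $t\le0$, and for a \emph{filter} $a=(a_0,\dots,a_{L-1})\in\mathbb C^L$ write $(a*g)_t=\sum_ja_jg_{t-j}$. Then
\[
\sum_{t=1}^T\|(a*g)_t\|^2=a^*\Gamma_La,\qquad\text{where}\quad(\Gamma_L)_{jk}=\sum_{t=1}^T\langle g_{t-j},g_{t-k}\rangle .
\]
Optimism with an autoregressive hint gives regret $O(\sqrt{a^*\Gamma_La})$ for any filter with $a_0=1$. We prove that \emph{any filter with $\|a\|_2=1$ will do}, and that the filter can be chosen in hindsight:
\begin{equation}\label{eq:main}
R_T\le O\left(\min_{L\le T}\left[\sqrt{\lambda_{\min}(\Gamma_L)}+Ld^{3/2}\log^2T\right]\right).
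\end{equation}
Since $a_0=1$ implies $\|a\|_2\ge1$, the leading term is at most that of the best autoregressive hint. The choice $a=(1,-1)/\sqrt2$ recovers the leading terms of the gradient variation and best fixed hint bounds.

The bound (\ref{eq:main}) holds for every sequence, but it is easiest to read for a centered scalar stationary process with continuous spectral density $f$. As $T$ and then $L$ grow, the quantity under the square root, divided by $T$, has the following limits. The second is the Kolmogorov--Szeg\H{o} formula \cite{szego}.
\begin{center}
\begin{tabular}{cccc}
gradient descent & best linear hints & long mini-batches & this paper\\\hline
$\int f$ & $\exp\int\log f$ & $f(0)$ & $\min f$
\end{tabular}
\end{center}
In signal processing, the least eigenvalue of the autocovariance matrix is Pisarenko's estimate of the level of white noise \cite{pisarenko}, so we call it the \emph{noise floor}. It can be far below the error of every predictor, linear or not.

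The paper proceeds as follows. We obtain the negative term under constraints in Section~\ref{sec:pairs} and turn filters into hints in Section~\ref{sec:filters}. We then handle many hints without tuning (Section~\ref{sec:many}), which gives (\ref{eq:main}) and a bound for the best partition of time (Section~\ref{sec:best}). Section~\ref{sec:lower} shows that the noise floor is exactly the minimax rate, and that an additive term depending on $d$ cannot be avoided.

\subsection{Definitions and Notation}

We use a model that includes both experts and convex domains. There is a set $\X$ of actions with a prior $\pi$. In round $t$ the learner plays a distribution $q_t$ on $\X$, sees a loss function $\ell_t:\X\to\R$, and pays $\E_{q_t}\ell_t$. We write
\[
z_t(x,y)=\ell_t(x)-\ell_t(y),\qquad \ell_I=\sum_{t\in I}\ell_t,\qquad R_T=\sum_{t=1}^T\E_{q_t}\ell_t-\inf_x\ell_{1:T}(x).
\]
We assume $|z_t|\le1$, and set $\ell_t=0$ for $t\le0$. All functions are measurable, and $T\ge2$ is known. Our guarantees hold for each individual sequence, so $\ell_t$ may depend on $q_t$.

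Let $\PP$ be the set of distributions proportional to $e^{-\eta\ell_I}\pi$, where $\eta\in[0,1]$ and $I$ is an interval of rounds. We assume that the learner knows a number $\kappa\ge1$ such that, for all these $\eta$ and $I$,
\begin{equation}\label{eq:kappa}
\E_\pi\exp\left(-\eta(\ell_I-\inf\ell_I)\right)\ge e^{-\kappa}.
\end{equation}
There are three main cases. In the last two the learner plays the mean of $q_t$, which is no worse by Jensen's inequality. Lemma~\ref{lem:prior} verifies the claims about them.
\begin{itemize}
\item \emph{Experts.} For $K\ge2$ actions and a uniform prior, $\kappa=\max(1,\log K)$.
\item \emph{Convex losses.} For convex $\ell_t$ on a compact convex $W\subset\R^d$ and a uniform prior, $\kappa=1+d\log T$.
\item \emph{The Euclidean setting.} Here $W$ is a compact convex subset of the unit ball of $\R^d$, $\|g_t\|\le1$, and $\ell_t(x)=\langle g_t,x\rangle/2$. The prior has density proportional to $e^{-\alpha\|x\|^2/2}$ on $W$. Then $\kappa=1+d\log T+\alpha/2$, and for every filter $a$,
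\begin{equation}\label{eq:bl}
\sup_{p\in\PP}\E_{p\otimes p}|(a*z)_t|^2\le\frac{\|(a*g)_t\|^2}{2\alpha}.
\end{equation}
Results in this setting are stated for the losses $\langle g_t,\cdot\rangle$, whose regret is twice that for $\ell_t$.
\end{itemize}
A \emph{unit filter} has $\|a\|_2=1$. We write $\hat a(\omega)=\sum_ja_je^{-ij\omega}$ and $[v]_+=\max(v,0)$. The symbol $\int$ denotes the average over $\omega\in[0,2\pi]$.

\section{Optimism with Pairs}\label{sec:pairs}

The expression (\ref{eq:neg}) cannot be carried to a constrained domain unchanged. Take $W=[-1,1]$. For $T/2$ rounds let $g_t$ be a random sign and $h_t=0$. For the other $T/2$ rounds let $g_t=h_t\in\{\pm1\}$ be the sign of the sum of the first half. Then (\ref{eq:neg}) is zero, but every learner has expected regret $\Omega(\sqrt T)$. The good hints arrive when the best action is already on the boundary, so they cannot pay for the earlier rounds.

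The remedy is to keep a separate account for every interval of time and every pair of actions. A \emph{hint} is now a number $h_t(x,y)$ for each pair, given before round $t$. An ordinary prediction $m_t$ of $\ell_t$ corresponds to $h_t(x,y)=m_t(x)-m_t(y)$. Omitting the pair from the notation, define
\[
\xi_t(h)=(z_t-h_t)^2-h_t^2=z_t^2-2z_th_t .
\]
We call a nonnegative sequence $b_t$ a \emph{$B$-budget} for the hints $h$ if
\begin{equation}\label{eq:budget}
\sum_{t\in I}\xi_t(h)\le B^2+\sum_{t\in I}b_t\qquad\text{for every interval }I.
\end{equation}
Equivalently, the queue $P_t=[P_{t-1}+\xi_t(h)-b_t]_+$ with $P_0=0$ never exceeds $B^2$. This is because $P_t$ is the largest sum of $\xi_s(h)-b_s$ over a possibly empty interval ending at $t$ \cite{lindley}.

Our algorithm rests on one identity. If $x$ and $y$ are independent draws from the same distribution, then the variance of the \emph{sum} $\ell_t(x)+\ell_t(y)$ equals the mean square of the \emph{difference} $z_t(x,y)$. Exponential weights on pairs pays for the first of these. The second can be cancelled by betting on the hint, and such a bet is always feasible because it only moves probability between $x$ and $y$.

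\begin{algorithm}[h]
\caption{Exponential Weights on Pairs}\label{alg:pairs}
\begin{algorithmic}
\STATE {\bfseries Input:} Scale $B\ge1$ and learning rate $0<\eta\le1/(20B)$.
\STATE Set $\beta=e^{9\eta B}/2$ and $P_0=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive hints $h_t(x,y)\in[-B,B]$.
\STATE Let $\mu_t\propto\exp\left(-\eta\ell_{1:t-1}(x)-\eta\ell_{1:t-1}(y)-\beta\eta^2P_{t-1}(x,y)\right)\pi\otimes\pi$.
\STATE Play the law $q_t$ of this action: draw $(x,y)\sim\mu_t$, and take $x$ with probability $\frac12-\beta\eta h_t(x,y)$, else $y$.
\STATE Receive $\ell_t$ and $b_t$. For each pair set $P_t=[P_{t-1}+\xi_t(h)-b_t]_+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:pairs}
Suppose that for every pair, $|h_t|\le B$ and $b$ is a $B$-budget for $h$. Let $p_t\propto e^{-\eta\ell_{1:t-1}}\pi$. Then Algorithm~\ref{alg:pairs} has regret
\[
R_T\le\frac\kappa\eta+\frac{\eta e^{12\eta B}}4\left(B^2+\sum_{t=1}^T\E_{p_t\otimes p_t}b_t\right).
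\]
\end{Theorem}

Three choices of budget explain the statement. With no hints and $b_t=z_t^2$, the main term is $\frac\eta2\sum_t\Var_{p_t}\ell_t$ for small $\eta B$, as in the second-order bound for exponential weights \cite{cms}. With $b_t=(z_t-h_t)^2$ we get ordinary optimism. With $b_t=0$, the regret is $O(B\kappa)$ whenever $\sum_{t\in I}((z_t-h_t)^2-h_t^2)\le B^2$ for all pairs and intervals. This last case is the constrained form of (\ref{eq:neg}).

\begin{proof}
Let $\theta=\eta B\le1/20$. Note that $\eta\le\theta$ and $\beta\le1$. Define
\[
\Phi_t=\E_{\pi\otimes\pi}\exp\left(-\eta\ell_{1:t}(x)-\eta\ell_{1:t}(y)-\beta\eta^2P_t(x,y)\right).
\]
Fix a round, and let $Y=-\eta(\ell_t(x)+\ell_t(y))-\beta\eta^2\xi_t(h)$. The learner pays $\E_{q_t}\ell_t=\E_{\mu_t}[\frac12(\ell_t(x)+\ell_t(y))-\beta\eta h_tz_t]$, so
\begin{equation}\label{eq:mean}
\E_{\mu_t}Y=-2\eta\E_{q_t}\ell_t-\beta\eta^2\E_{\mu_t}z_t^2 .
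\end{equation}
Since $0\le P_{t-1}\le B^2$, the density of $\mu_t$ with respect to $p_t\otimes p_t$ lies in $[m,me^{\theta^2}]$ for some $m>0$. Therefore
\[
\Var_{\mu_t}\left(\ell_t(x)+\ell_t(y)\right)\le me^{\theta^2}\Var_{p_t\otimes p_t}\left(\ell_t(x)+\ell_t(y)\right)=me^{\theta^2}\E_{p_t\otimes p_t}z_t^2\le e^{\theta^2}\E_{\mu_t}z_t^2 .
\]
Also $|\xi_t(h)|\le3B|z_t|$. The triangle inequality for standard deviations gives
\[
\Var_{\mu_t}Y\le\eta^2\left(e^{\theta^2/2}+3\theta\right)^2\E_{\mu_t}z_t^2\le\eta^2e^{6\theta+\theta^2}\E_{\mu_t}z_t^2 .
\]
The values of $Y$ lie in an interval of length $c=2\theta+6\theta^2$, and $e^v\le1+v+e^cv^2/2$ for $v\le c$. Apply this to $v=Y-\E_{\mu_t}Y$. Using (\ref{eq:mean}) and $\frac12e^{8\theta+7\theta^2}\le\beta$, we find
\begin{equation}\label{eq:step1}
\log\E_{\mu_t}e^Y\le\E_{\mu_t}Y+\tfrac12e^{8\theta+7\theta^2}\eta^2\E_{\mu_t}z_t^2\le-2\eta\E_{q_t}\ell_t .
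\end{equation}

It remains to account for the budget. Because $P_{t-1}+\xi_t(h)\le4B^2$, we have $P_t\ge P_{t-1}+\xi_t(h)-\min(b_t,4B^2)$. Put $U=\beta\eta^2\min(b_t,4B^2)\in[0,4\theta^2]$ and let $\mu'\propto e^Y\mu_t$. Then
\[
\Phi_t/\Phi_{t-1}\le\E_{\mu_t}e^{Y+U}=\E_{\mu_t}e^Y\cdot\E_{\mu'}e^U .
\]
The density of $\mu'$ with respect to $p_t\otimes p_t$ is at most $e^{c+\theta^2}$, so
\begin{equation}\label{eq:step2}
\log\E_{\mu'}e^U\le e^{4\theta^2}\E_{\mu'}U\le\beta e^{2\theta+11\theta^2}\eta^2\E_{p_t\otimes p_t}b_t\le\tfrac12e^{12\theta}\eta^2\E_{p_t\otimes p_t}b_t .
\end{equation}
Sum (\ref{eq:step1}) and (\ref{eq:step2}) over $t$, with $\Phi_0=1$. Bounding $\Phi_T$ from below by (\ref{eq:kappa}) yields
\[
-2\eta\inf\ell_{1:T}-2\kappa-\beta\eta^2B^2\le\log\Phi_T\le-2\eta\sum_t\E_{q_t}\ell_t+\tfrac12e^{12\theta}\eta^2\sum_t\E_{p_t\otimes p_t}b_t .
\]
Dividing by $2\eta$ completes the proof.
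\end{proof}

As a first application, one missing frequency removes the $\sqrt T$ from the regret.

\begin{Corollary}\label{cor:notch}
Suppose $\omega$ and $B\ge1$ are known, and $Z_t=\sum_{s\le t}e^{i\omega s}z_s$ satisfies $|Z_t|\le B$ for all $t$ and all pairs. Then Algorithm~\ref{alg:pairs} can be run so that $R_T\le21B\kappa$.
\end{Corollary}
\begin{proof}
Take $h_t=-\operatorname{Re}(e^{-i\omega t}Z_{t-1})$. Then $\xi_t(h)=|Z_t|^2-|Z_{t-1}|^2$, so zero is a $B$-budget. Set $\eta=1/(20B)$.
\end{proof}

For example, let $\ell_t$ be the average of the last $n\ge2$ terms of an arbitrary sequence of loss vectors in $[0,1]^K$. At $\omega=2\pi/n$ all but the boundary terms of $Z_t$ cancel. We may take $B=2n$, and the regret is $O(n\log K)$ for every horizon.

The case $n=2$ is known as \emph{alternating regret}. Bounds of order $T^{1/3}$ for the simplex and for general convex losses were given in \cite{cevher,hait}. The minimax rates were recently determined by Tao and Zheng \cite{tao} and by Zhang \cite{zhang}, and we claim no novelty for that case. In our terms it is a known, exact zero of the spectrum at frequency $\pi$. Other ways of improving on the prediction error under constraints use the curvature of the domain \cite{dekel,bhaskara}. Theorem~\ref{thm:pairs} needs no curvature.

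\section{From Filters to Hints}\label{sec:filters}

The hints in Corollary~\ref{cor:notch} were not designed to predict $z_t$. They were designed to make $\xi_t$ the increment of an energy. The same can be done for any unit filter. Let $\rho_n=\operatorname{Re}\sum_ja_{j+n}\overline{a_j}$ be its autocorrelation, and define
\[
h^a_t=-\sum_{n=1}^{L-1}\rho_nz_{t-n},\qquad\qquad h^{L,m}_t=-\sum_{n=1}^{L-1}\cos(\pi mn/L)\,z_{t-n}\quad(0\le m<2L).
\]
All these hints are bounded by $L$ in absolute value.

\begin{Lemma}\label{lem:filter}
For every unit filter $a$ of length $L$, the sequence $b_t=|(a*z)_t|^2$ is an $L$-budget for $h^a$. Moreover, $h^a$ is a convex combination of the sequences $h^{L,m}$.
\end{Lemma}
\begin{proof}
Feed the filter $z_1,\dots,z_t$ followed by zeros, and let $E_t$ be the sum of the squared moduli of all its outputs. Expanding the squares gives $E_t=\sum_{s,s'\le t}\rho_{|s-s'|}z_sz_{s'}$. Since $\rho_0=1$, we get $E_t-E_{t-1}=\xi_t(h^a)$.

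On the other hand, $E_t=\sum_{s\le t}b_s+F_t$, where $F_t$ comes from the $L-1$ outputs after time $t$. Each has squared modulus at most $\|a\|_1^2\le L$, so $0\le F_t\le L^2$. Summing $\xi_t(h^a)=b_t+F_t-F_{t-1}$ over an interval proves (\ref{eq:budget}).

Finally, let $\nu_m=|\hat a(\pi m/L)|^2/(2L)\ge0$. The function $|\hat a|^2$ is a trigonometric polynomial of degree less than $L$, so discrete Fourier inversion gives $\rho_n=\sum_m\nu_m\cos(\pi mn/L)$ for $0\le n<L$. Hence $\sum_m\nu_m=1$ and $h^a=\sum_m\nu_mh^{L,m}$.
\end{proof}

In an unconstrained domain one could pass the vector version of these hints to the algorithm of \cite{cutkosky}. Theorem~\ref{thm:pairs} lets us use them under constraints. Exponential weights with a Gaussian prior is known to behave like gradient descent \cite{faces}, and this is what keeps the dimension out of the leading term.

\begin{Theorem}\label{thm:known}
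In the Euclidean setting, suppose we know a unit filter $a$ of length $L$ and a number $S\ge\sum_{t=1}^T\|(a*g)_t\|^2$. For any $\epsilon\in(0,1]$, Algorithm~\ref{alg:pairs} can be run so that
\[
R_T\le(1+\epsilon)\sqrt S+\frac{41L(1+d\log T)}\epsilon .
\]
\end{Theorem}
\begin{proof}
Use Lemma~\ref{lem:filter} with $B=L$, $\eta=\epsilon/(20L)$ and $\alpha=\eta\sqrt S/2$. By (\ref{eq:bl}), $\sum_t\E_{p_t\otimes p_t}b_t\le\sqrt S/\eta$. This is also true when $S=0$, since then $b_t=0$. We have $e^{12\eta B}\le1+\epsilon$, so Theorem~\ref{thm:pairs} gives
\[
\frac{R_T}2\le\frac{1+d\log T}\eta+\frac{\sqrt S}4+\frac{1+\epsilon}4\left(\eta L^2+\sqrt S\right),
\]
which implies the claim.
\end{proof}

\section{Many Hints Without Tuning}\label{sec:many}

Algorithm~\ref{alg:pairs} must be told the hints, the budget and the scale. We now remove these requirements. Suppose we receive $N$ candidate hint sequences $h^1,\dots,h^N$ with known bounds $|h^k_t|\le r_k$. Assume that $r_k\ge1$ for all $k$, and that $h^1=0$ with $r_1=1$. Each pair may follow its own candidate and may switch over time, at a price proportional to the squared scale of the candidates it uses.

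Let $\Lambda=16(2+\log(NT))$. For a pair, an interval $I$ and a number $r\ge1$, define
\[
\cost_r(I)=\min\ \sum_{J}\left(\Lambda r_{k(J)}^2+\sum_{t\in J}\xi_t(h^{k(J)})\right).
\]
The minimum is over all partitions of $I$ into intervals $J$, and all choices of indices with $r_{k(J)}\le r$.

We run two scalar procedures for each pair. The first (Lemma~\ref{lem:hints}) merges the candidates into one hint sequence that competes with $\cost_r(I)$ on every interval. The second (Lemma~\ref{lem:budget}) chooses a budget online. Theorem~\ref{thm:pairs} charges a pair's budget in proportion to its current weight, so this procedure drains the queue while that weight is low.

\begin{algorithm}[h]
\caption{Pairs with Many Hints}\label{alg:many}
\begin{algorithmic}
\FOR{epochs $j=0,1,2,\dots$}
\STATE Set $A_j=3\cdot2^j\sqrt\Lambda$, $B_j=2A_j\sqrt\kappa$ and $\eta_j=1/(20B_j)$.
\STATE Start a new copy of Algorithm~\ref{alg:pairs} with $B_j$ and $\eta_j$. Let $p_t$ be as in Theorem~\ref{thm:pairs} for this copy.
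\STATE For each pair, supply hints from a new copy of the rule of Lemma~\ref{lem:hints}, with $r=2^j$.
\STATE For each pair, supply the budget $s_t$ of Lemma~\ref{lem:budget}, with $A=A_j$ and $c_t=\max\left(1,\frac{dp_t}{d\pi}(x)\frac{dp_t}{d\pi}(y)\right)$.
\STATE End the epoch once its total of $\E_{p_t\otimes p_t}s_t$ exceeds $\kappa B_j^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:many}
Let $r\ge1$ and $b_t(x,y)\ge0$ be such that, for every pair and every interval $I$,
\begin{equation}\label{eq:cond}
\cost_r(I)\le3\Lambda r^2+\sum_{t\in I}b_t .
\end{equation}
Let $V=\sum_{t=1}^T\sup_{p\in\PP}\E_{p\otimes p}b_t$. Then Algorithm~\ref{alg:many}, which knows neither $r$ nor $b$, has regret
\[
R_T\le O\left(\sqrt{\kappa V}+r\kappa^{3/2}\sqrt\Lambda\right).
\]
\end{Theorem}

The proof is in Appendix~\ref{app:many}. The many-hints theorem of \cite{cutkosky} competes with the best single candidate in an unconstrained domain. Theorem~\ref{thm:many} keeps the negative term under constraints, and lets the candidate depend on the pair and on the time.

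\section{Best Filter and Best Partition}\label{sec:best}

We now build the candidates from the past losses alone. Besides the best filter, we compete with a second benchmark, which allows the quiet frequency to move. For a scalar sequence $z$ define
\[
Q(z)=\min_{\mathcal I}\ \sum_{I\in\mathcal I}\ \min_{\omega}\ \max\left(1,\ \max_{J\subseteq I}\Big|\sum_{t\in J}e^{i\omega t}z_t\Big|^2\right),
\]
where $\mathcal I$ ranges over partitions of $\{1,\dots,T\}$ into intervals and $J$ ranges over subintervals. The finest partition shows that $Q\le T$. The choice $\omega=0$ measures the losses after cancellation inside blocks, and is a pathwise version of the long-run variance. Sums with \emph{random} signs play a related role in \cite{zigzag}.

\begin{Theorem}\label{thm:main}
There is an algorithm, given only $\pi$, $\kappa$ and $T$, that has all of the following guarantees. For every $L\le T$ and every unit filter $a$ of length $L$,
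\begin{equation}\label{eq:a}
R_T\le O\left(\sqrt{\kappa\sum_{t=1}^T\sup_{p\in\PP}\E_{p\otimes p}|(a*z)_t|^2}+L\kappa^{3/2}\sqrt{\log T}\right).
\end{equation}
In addition,
\begin{equation}\label{eq:b}
R_T\le O\left(\kappa^{3/2}\sqrt{\log T\cdot\sup_{x,y}Q(z(x,y))}\right).
\end{equation}
In particular, (\ref{eq:main}) is attainable in the Euclidean setting, and with $K$ experts
\[
R_T\le O\left(\sqrt{\log K\sum_{t=1}^T\|(a*\ell)_t\|_\infty^2}+L(\log K)^{3/2}\sqrt{\log T}\right).
\]
\end{Theorem}
\begin{proof}
Run Algorithm~\ref{alg:many} with two families of candidates. The first consists of the $h^{L,m}$ for $L\le T$, with bounds $r_k=L$. It contains the zero hint, at $L=1$. The second has one candidate for each start time $s\le T$, each frequency $\omega$ that is a multiple of $2\pi/(4T^2)$, and each integer $1\le n\le3T$. This candidate has bound $r_k=n$, and its hint is
\[
-\sum_{\tau=s}^{t-1}\cos(\omega(t-\tau))z_\tau\quad\text{clipped to }[-n,n].
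\]
There are $O(T^4)$ candidates, so $\Lambda=O(\log T)$.

For (\ref{eq:a}), fix a pair and an interval $I$. Since $\xi_t$ is affine in the hint, Lemma~\ref{lem:filter} gives an $m$ with
\[
\sum_{t\in I}\xi_t(h^{L,m})\le\sum_{t\in I}\xi_t(h^a)\le L^2+\sum_{t\in I}|(a*z)_t|^2 .
\]
Thus (\ref{eq:cond}) holds with $r=L$ and $b_t=|(a*z)_t|^2$, and Theorem~\ref{thm:many} gives (\ref{eq:a}). For experts, use $|(a*z)_t|\le2\|(a*\ell)_t\|_\infty$. In the Euclidean setting take $\alpha=2(1+d\log T)$, so that $\kappa=\alpha$, and use (\ref{eq:bl}).

For (\ref{eq:b}), fix a pair, together with the partition $\mathcal I$ and the frequencies that attain $Q$. Write $Q=\sum_{I\in\mathcal I}m_I^2$, where $1\le m_I\le T$. Rounding a frequency to the grid changes every sum $\sum_{t\in J}e^{i\omega t}z_t$ by less than $1$. After rounding, these sums are therefore bounded inside $I$ by $n_I=\lceil m_I\rceil+1\le3m_I$.

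Given an interval $J\subseteq I$, take the candidate $h$ with the rounded frequency, the bound $n_I$, and the same start time as $J$. It is never clipped on $J$. As in Corollary~\ref{cor:notch},
\[
\sum_{t\in J}\xi_t(h)=\Big|\sum_{t\in J}e^{i\omega t}z_t\Big|^2\le n_I^2 .
\]
Let $r=3\sup_{x,y}\sqrt{Q(z(x,y))}$. Cutting an arbitrary interval along $\mathcal I$ shows that its cost is at most $(\Lambda+1)\sum_In_I^2\le2\Lambda r^2$. So (\ref{eq:cond}) holds with $b=0$, and (\ref{eq:b}) follows.
\end{proof}

By (\ref{eq:b}), the regret for experts is polylogarithmic whenever each pair has \emph{some} frequency at which its partial Fourier sums stay bounded. The frequency may be unknown and may differ between pairs. If it changes $n$ times, the regret is $\tilde O(\sqrt{n+1})$.

We can also justify the last entry in the table of Section~\ref{sec:intro}. Suppose that $g_t$ is stationary, and that its covariance has a continuous spectral density with trace $f$. Take $a_j=e^{ij\omega}/\sqrt L$ with $\omega\in(0,2\pi)$. For $t\ge L$,
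\[
\E\|(a*g)_t\|^2=\int|\hat a|^2f+|\hat a(0)|^2\|\E g_1\|^2,
\]
which tends to $f(\omega)$ as $L\to\infty$ by Fej\'er's theorem. Hence $\limsup_T\E R_T/\sqrt T\le O(\sqrt{\min f})$.

\section{Exact Rates}\label{sec:lower}

Suppose all we know about the gradients is an upper bound on their autocovariance matrix. Then the least eigenvalue of that bound determines the minimax regret, including its leading constant.

\begin{Theorem}\label{thm:mask}
Let $M$ be a real positive semidefinite $L\times L$ matrix with least eigenvalue $\lambda\le1$. Let $W$ be the unit ball of $\R^d$ with $d\ge L+2$. The minimax regret $R_T^\star$ over sequences with $\|g_t\|\le1$ and $\Gamma_L\preceq TM$ satisfies, for every $\epsilon\in(0,1]$,
\[
\sqrt{\lambda T}\le R_T^\star\le(1+\epsilon)\sqrt{\lambda T}+\frac{41L(1+d\log T)}\epsilon .
\]
\end{Theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:known} to a unit eigenvector of $M$ for $\lambda$, with $S=\lambda T$.

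For the lower bound we extend the orthogonal adversary of \cite{abrt}. Choose $g_t$ of norm $\sqrt\lambda$ orthogonal to $w_t$, to $\sum_{s<t}g_s$, and to $g_{t-1},\dots,g_{t-L+1}$. Then $\Gamma_L$ is diagonal, and $\Gamma_L\preceq\lambda TI\preceq TM$. The learner's loss is zero, and the best point has loss $-\|\sum_tg_t\|=-\sqrt{\lambda T}$.
\end{proof}

A second exact rate concerns adversaries whose moves are spread over several rounds. Let $\phi\ne0$ be a real filter of length $n$ with $\|\phi\|_1\le1$. Suppose that $g_t=(\phi*\zeta)_t$ for $1\le t\le T$, where $(\zeta_t)_{t\in\mathbb Z}$ is an arbitrary unobserved sequence in the unit ball. The answer is now a harmonic mean.

\begin{Theorem}\label{thm:channel}
Let $H=(\int|\hat\phi|^{-2})^{-1}$, with $H=0$ if the integral diverges. For every $\epsilon>0$ there is a $d_0$ such that, for each $d\ge d_0$ and all sufficiently large $T$, the minimax regret of this game on the unit ball of $\R^d$ is within $\epsilon\sqrt T$ of $\sqrt{HT}$.
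\end{Theorem}
\begin{proof}
For the upper bound, approximate $(|\hat\phi|^2+\delta)^{-1/2}$ uniformly by a trigonometric polynomial. Shift and normalize its coefficients to get a unit filter $a$, of some length $L$. By monotone convergence as $\delta\to0$, we can arrange that $\sup|\hat a\hat\phi|^2\le H'$ for any given $H'>H$.

For $L\le t\le T$ we have $(a*g)_t=(a*\phi*\zeta)_t$, and these outputs involve at most $T+n$ of the $\zeta_s$. Parseval's identity gives $\sum_{t=1}^T\|(a*g)_t\|^2\le H'(T+n)+L^2$, where $L^2$ covers the first rounds. Now apply Theorem~\ref{thm:known}.

The lower bound is trivial if $H=0$. Otherwise $\hat\phi$ has no zeros, so $1/\hat\phi$ has real, absolutely summable Fourier coefficients $(c_j)_{j\in\mathbb Z}$ with $\sum_jc_j^2=1/H$. Given $\delta>0$, choose $L$ with $\sum_{|j|\ge L/2}|c_j|\le\delta$, and let $d\ge L+2$. Run the adversary of Theorem~\ref{thm:mask} with gradients of norm $\sigma=(H^{-1/2}+\delta)^{-1}$. It forces regret $\sigma\sqrt T$.

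To see that this sequence is allowed, extend it by zeros and set $\zeta=c*g$, so that $\phi*\zeta=g$. The vectors $g_{t-j}$ with $|j|<L/2$ are pairwise orthogonal. Hence $\|\zeta_t\|\le\sigma(H^{-1/2}+\delta)=1$.
\end{proof}

For $g_t=(1-q)\zeta_t+q\zeta_{t-1}$ with $0\le q\le1/2$, the rate is $\sqrt{(1-2q)T}$. This interpolates between ordinary and alternating regret. No bound in terms of prediction error can explain it: if the $\zeta_t$ are independent and uniform on the sphere, then every hint sequence has $\E\sum_t\|g_t-h_t\|^2\ge(1-q)^2T\ge T/4$. Since $1-2q=(1-q)^2-q^2$, the saving is exactly the negative term of (\ref{eq:neg}).

Finally, the additive term in (\ref{eq:main}) must depend on the dimension. Let $T=2d$ and $W=[-d^{-1/2},d^{-1/2}]^d$. Let $g_{2j-1}=g_{2j}$ be the $j$th basis vector with an independent random sign. Any learner has expected loss at least $-\sqrt d$, while the best point has loss $-2\sqrt d$. The filter $a_j=(-1)^j/\sqrt L$ cancels every complete pair of rounds in its window, so $\lambda_{\min}(\Gamma_L)\le4d/L$. A guarantee of the form $C\sqrt{\lambda_{\min}(\Gamma_L)}+A$ therefore needs $A\ge\sqrt d/2$ as soon as $L\ge16C^2$.

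\section{Conclusion}

Exponential weights on pairs brings the negative term of unconstrained optimism to constrained domains. With that term, the losses can be passed through any unit filter before their variance is measured. The regret then depends on the noise floor of the sequence, and this dependence is minimax optimal.

Two limitations remain. First, the additive term in (\ref{eq:main}) is not known to be tight: its dependence on $d$ is $d^{3/2}$, against $d$ for a known filter and a lower bound of $\sqrt d$. Second, the algorithms are slower than gradient descent. For $K$ experts, Algorithm~\ref{alg:pairs} takes $O(K^2)$ time per round given the hints, and Theorem~\ref{thm:main} maintains $O(K^2T^4)$ weights. On a convex body they require integration over pairs of points, whose cost we have not analyzed.

\appendix

\section{Technical Lemmas}

We begin with the properties of the priors on convex sets.

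\begin{Lemma}\label{lem:prior}
Let $W$ be a compact convex subset of the unit ball of $\R^d$, and let $\alpha\ge0$. Let $\pi$ have density proportional to $e^{-\alpha\|x\|^2/2}$ on $W$, with respect to volume in the affine hull of $W$. If the losses are convex, then (\ref{eq:kappa}) holds with $\kappa=1+d\log T+\alpha/2$. In the Euclidean setting with $\alpha>0$, (\ref{eq:bl}) holds.
\end{Lemma}
\begin{proof}
Fix $u\in W$. Any two values of $\ell_I$ differ by at most $T$. By convexity, $\ell_I\le\ell_I(u)+1$ on the set $(1-1/T)u+W/T$, which has prior mass at least $T^{-d}e^{-\alpha/2}$. Letting $\ell_I(u)$ approach its infimum proves (\ref{eq:kappa}). When $\alpha=0$, the statement extends to any compact convex set by rescaling.

In the Euclidean setting, each $p\in\PP$ is a Gaussian of covariance $\alpha^{-1}I$ reweighted by a log-concave function. For such a distribution the Brascamp--Lieb inequality \cite{bl} gives $\Var_p\langle v,x\rangle\le\|v\|^2/\alpha$. Hence $\E_{p\otimes p}(\langle v,x-y\rangle/2)^2\le\|v\|^2/(2\alpha)$. Apply this to the real and imaginary parts of $(a*g)_t$ and add.
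\end{proof}

The next Lemma merges the candidate hints of one pair. It uses the weighted entropy of multi-scale learning \cite{bubeck,clw}, the multiplicative update of \cite{cms}, and a lower bound on the weights as in \cite{hw}. The second-order error of this learner is at most $z_t^2/2$, so it is absorbed by doubling the hint.

\begin{Lemma}\label{lem:hints}
Fix $r\ge1$ and a run of at most $T$ rounds. There is an online rule that outputs hints $|h_t|\le4r$ such that, for every interval $I$ of the run,
\[
\sum_{t\in I}\xi_t(h)\le2\cost_r(I)+2\Lambda r^2 .
\]
\end{Lemma}
\begin{proof}
Keep only the candidates with $r_k\le r$. Let $\delta=1/(NT)$ and $\Omega=\{w:w_k\ge\delta,\ \sum_kw_k\le2\}$. Consider the Bregman divergence
\[
D(u,w)=\sum_k8r_k^2\,\mathrm{kl}(u_k,w_k),\qquad\mathrm{kl}(u,w)=u\log(u/w)-u+w\ge0 .
\]
Start anywhere in $\Omega$ and output $h_t=2\sum_kw_{t,k}h^k_t$, so that $|h_t|\le4r$. After seeing $z_t$, set
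\[
v_k=\frac{z_th_t^k}{4r_k^2},\qquad\tilde w_k=w_{t,k}(1+v_k),\qquad w_{t+1}=\operatorname*{argmin}_{w\in\Omega}D(w,\tilde w).
\]
We have $|v_k|\le1/4$, so $\log(1+v_k)\ge v_k-v_k^2$. Also $8r_k^2v_k^2\le z_t^2/2$. For $u\in\Omega$, the Pythagorean inequality for Bregman projections gives $D(u,w_{t+1})\le D(u,\tilde w)$. Hence
\[
D(u,w_t)-D(u,w_{t+1})\ge\sum_k8r_k^2\left(u_k\log(1+v_k)-w_{t,k}v_k\right)\ge\sum_ku_k\left(2z_th_t^k-\frac{z_t^2}2\right)-z_th_t .
\]
Let $u^k\in\Omega$ have $k$th coordinate $1$ and all other coordinates $\delta$. Those other coordinates contribute at least $-3r/T$ to the last sum. Rearranging gives
\begin{equation}\label{eq:onestep}
\xi_t(h)\le2\xi_t(h^k)+\frac{6r}T+2\left(D(u^k,w_t)-D(u^k,w_{t+1})\right).
\end{equation}
For $w\in\Omega$ we have $\mathrm{kl}(\delta,w_k)\le w_k$ and $\mathrm{kl}(1,w_k)\le\log(NT)+w_k$. Therefore
\[
0\le2D(u^k,w)\le\Lambda r^2,\qquad2D(u^{k'},w)-2D(u^k,w)\le\Lambda(r_k^2+r_{k'}^2).
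\]
Take the partition and indices that attain $\cost_r(I)$, and sum (\ref{eq:onestep}) with $k=k(J)$ on each piece $J$. The divergences telescope inside each piece. The start of $I$ contributes at most $\Lambda r^2$. Each piece is involved in at most two switches, so the switches contribute at most $2\Lambda\sum_Jr_{k(J)}^2$. Finally, $6r\le\Lambda r^2$.
\end{proof}

The last Lemma chooses a budget online when its price changes over time. Its logarithmic threshold is in the spirit of one-way trading \cite{elyaniv}.

\begin{Lemma}\label{lem:budget}
Let $A>0$, let $\xi_t=\xi_t(h)$, and let $c_t\in[1,C]$ be prices. Starting from $P_0=0$, define
\[
\tau_t=A^2(1+\log c_t),\qquad s_t=[P_{t-1}+\xi_t-\tau_t]_+,\qquad P_t=[P_{t-1}+\xi_t-s_t]_+ .
\]
Then $s$ is an $A\sqrt{1+\log C}$-budget for $h$. For every $A$-budget $b$ for $h$, we have $\sum_tc_ts_t\le e\sum_tc_tb_t$.
\end{Lemma}
\begin{proof}
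By construction $P_t\le\tau_t\le A^2(1+\log C)$, which proves the first claim.

Let $P_t^\star=[P_{t-1}^\star+\xi_t-b_t]_+$ be the queue of $b$, so that $0\le P^\star_t\le A^2$. Let $\Delta_t=[P_t-P_t^\star]_+$. We claim that
\begin{equation}\label{eq:delta}
\Delta_t\le\Delta_{t-1}+b_t-s_t .
\end{equation}
Whenever $P_t>0$, the two recursions give $P_t-P_t^\star\le\Delta_{t-1}+b_t-s_t$. If $s_t>0$, then $P_t=\tau_t\ge A^2\ge P_t^\star$, and (\ref{eq:delta}) follows. If $s_t=0$, then the right side of (\ref{eq:delta}) is nonnegative, and either $\Delta_t=0$ or $P_t>P_t^\star\ge0$. So (\ref{eq:delta}) holds in that case too.

Let $\psi(\Delta)=A^2(e^{\Delta/A^2}-1)$. Since $\Delta_t\le\tau_t$, we always have $\psi'(\Delta_t)\le ec_t$. If $s_t>0$, then $\Delta_t\ge\tau_t-A^2$, and so $\psi'(\Delta_t)\ge c_t$. Convexity and (\ref{eq:delta}) give
\[
\psi(\Delta_t)-\psi(\Delta_{t-1})\le\psi'(\Delta_t)(b_t-s_t)\le ec_tb_t-c_ts_t .
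\]
Sum over $t$, using $\psi(\Delta_0)=0$ and $\psi(\Delta_t)\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}
We first bound the regret of epoch $j$. By (\ref{eq:kappa}), every member of $\PP$ has density at most $e^\kappa$ with respect to $\pi$, so the prices lie in $[1,e^{2\kappa}]$. Since $A_j^2(1+2\kappa)\le B_j^2$, Lemma~\ref{lem:budget} shows that $s$ is a $B_j$-budget for every pair. The hints satisfy $|h_t|\le4\cdot2^j\le B_j$. Thus Theorem~\ref{thm:pairs} applies.

Each $s_t$ is at most $4B_j^2$. By the stopping rule, the epoch's total of $\E_{p_t\otimes p_t}s_t$ is at most $(\kappa+4)B_j^2$. Its regret against any action is therefore at most
\[
\frac\kappa{\eta_j}+\frac{\eta_j}2(\kappa+5)B_j^2\le21\kappa B_j .
\]
If $J$ is the last epoch, summing gives $R_T\le42\kappa B_J$.

Now consider an epoch with $2^j\ge r$. Condition (\ref{eq:cond}) remains true when $r$ is increased to $2^j$. By Lemma~\ref{lem:hints}, for every pair and every interval $I$ of the epoch,
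\[
\sum_{t\in I}\xi_t(h)\le8\Lambda4^j+2\sum_{t\in I}b_t .
\]
So $2b$ is an $A_j$-budget. Apply Lemma~\ref{lem:budget} to each pair and integrate. With sums taken over the epoch,
\[
\sum_t\E_{p_t\otimes p_t}s_t\le\E_{\pi\otimes\pi}\sum_tc_ts_t\le2e\,\E_{\pi\otimes\pi}\sum_tc_tb_t\le2e\sum_t\left(\E_{\pi\otimes\pi}b_t+\E_{p_t\otimes p_t}b_t\right)\le4eV,
\]
because both $\pi$ and $p_t$ belong to $\PP$. The stopping rule can therefore end such an epoch only if $\kappa B_j^2<4eV$.

It follows that $J=0$, or $2^{J-1}<r$, or $\kappa B_{J-1}^2<4eV$. In every case
\[
B_J\le12r\sqrt{\Lambda\kappa}+4\sqrt{eV/\kappa},
\]
and the Theorem follows from $R_T\le42\kappa B_J$.
\end{proof}

\end{document}
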